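# Conditional Dirichlet Processes and False Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-sample behaviour of the conditional Dirichlet process (cDP) posterior when the moment conditions are false. The limit is decided by the tails of the base measure, and we identify three regimes. Under joint power tails, as for the multivariate $t$, the posterior converges to an explicit nondegenerate density. Under tails of order $\exp(-|u|^r)$, it is asymptotically normal with spread $n^{-r/(2r+2)}$ and concentrates at a point selected by the base measure. Under independent power tails, it discards the false conditions and agrees in total variation with the efficient normal posterior of an oracle who knows which conditions are true. The results apply to minimum distance models and instrumental regression. We also obtain non-normal limits in the polynomial moment model, and show that the Bayes factor can diverge in favour of a false model.

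## 1 Introduction

Many statistical models specify only that $\int g(y,\theta)\,F(dy)=0$, where $F$ is the distribution of an observation, $\theta\in\mathbb R^p$, and $g$ has $m$ components. Lee, Lee, Lee and Jo (2025) gave such models a genuine likelihood by conditioning the Dirichlet process $\mathcal D_\alpha$ of Ferguson (1973) on the restriction. With $g_\theta=g(\cdot,\theta)$, their model is

$$
\theta\sim\pi,\qquad F\mid\theta\sim\mathcal D_\alpha\Big(dF\,\Big|\int g_\theta\,dF=0\Big),\qquad y_1,\dots,y_n\mid F\overset{iid}{\sim}F. \tag{1}
$$

They derived the posterior and proved asymptotic normality under high-level conditions, which they verified for quantiles.

When $m>p$, there may be no $\theta$ at which the true distribution $P_0$ satisfies all the conditions. This paper asks what model (1) learns in that case.

The answer is known for the competing methods. Hall and Inoue (2003) treated the generalized method of moments (GMM). Schennach (2007) showed that empirical likelihood can lose its root-$n$ rate when $g$ is unbounded. Chib, Shin and Simoni (2018) proved that the exponentially tilted empirical likelihood (ETEL) posterior is asymptotically normal at rate $n^{-1/2}$ around a Kullback–Leibler pseudo-true value, as in the parametric theory of Kleijn and van der Vaart (2012). They also proved that its Bayes factors are consistent. Other nonparametric Bayesian approaches to moment conditions are those of Kitamura and Otsu (2011), Bornn, Shephard and Solgi (2019), Florens and Simoni (2021), and Li, Kankanala and Ročková (2026).

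We show that the cDP behaves differently. Suppose $y\in\mathbb R^3$ has mean $(0,0,1)$, while the model asserts that all three means equal $\theta\in[-2,2]$. Our theorems give the following limits for the exact posterior.

| Base measure | Posterior of $\theta$ as $n\to\infty$ |
|---|---|
| Trivariate Cauchy | converges to the density proportional to $\pi(\theta)(1+3\theta^2)^2/\{2\theta^2+(1-\theta)^2\}^2$ |
| Standard normal | concentrates at $1/3$, with spread $n^{-1/3}$ |
| Three independent Cauchy variables | concentrates at $0$, with spread $n^{-1/2}$, and uses the first two coordinates efficiently |

The first and third base measures have the same marginals. The cause of all three limits is that $F$ can satisfy a false condition by placing tiny atoms far from the data. The cost of such atoms is subexponential in $n$ and is set by the tails of $\alpha$.

The closest earlier result is due to Andrews, Barnhard and Carlson (2026). In a minimum distance problem they place an explicit prior on the violation and shrink it to zero. They find concentration at a pseudo-true value for thin-tailed priors, and its failure for heavy-tailed ones. Conley, Hansen and Rossi (2012) also use explicit priors on violations. Model (1) is a fixed prior that allows no violation. We show that it nevertheless generates one, and we compute its law and its interaction with sampling noise.

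Several other ideas have precedents. That heavy tails discount conflicting information goes back to Dawid (1973). Procedures designed to select valid moments are given by Andrews (1999), Liao (2013), and Guo, Kang, Cai and Small (2018). Our proofs use the principle of a single large jump (Embrechts, Goldie and Veraverbeke 1979). For bounded functions, deviations of Dirichlet posteriors are instead exponentially rare (Ganesh and O'Connell 2000; Belomestny et al. 2023). The inconsistency found by Doss (1985) and Diaconis and Freedman (1986) comes from a product of base densities evaluated at the data, a factor that is absent here.

Section 2 represents the likelihood as a convolution. Section 3 gives the three limit theorems, Section 4 applies them, and Section 5 discusses their scope. All proofs are in the supplementary material that follows the references.

## 2 The Likelihood of the Conditional Dirichlet Process

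Let $y_1,y_2,\dots$ be independent with law $P_0$. Let $\Theta\subset\mathbb R^p$ be compact with nonempty interior. All families indexed by $\theta$ are taken to be jointly measurable and separable. Put

$$
\Delta(\theta)=P_0g_\theta,\qquad \Sigma_\theta=P_0g_\theta g_\theta^T,\qquad \bar g_n(\theta)=\frac1n\sum_{i=1}^n g_\theta(y_i).
$$

For a finite measure $\gamma$ on $\mathbb R^m$, let $h(\cdot\,;\gamma)$ be the density of the mean of $\mathcal D_\gamma$. Values of densities always refer to versions continuous at the point in question. With $\alpha_\theta=\alpha\circ g_\theta^{-1}$, Theorem 3.1 of Lee et al. (2025) gives the posterior of model (1) as

$$
\pi(\theta\mid\mathbf y_n)\propto L_n(\theta)\pi(\theta),\qquad 
L_n(\theta)=\frac{h\big(0;\alpha_\theta+\sum_i\delta_{g_\theta(y_i)}\big)}{h(0;\alpha_\theta)}. \tag{2}
$$

Their modified posterior, applied to the residuals $g_\theta(y_i)$, is (2) with $\alpha_\theta$ equal to one fixed measure on $\mathbb R^m$. To cover both, we allow any family $\alpha_\theta$ of common total mass $A$. Two assumptions are in force throughout.

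**A1** Each $\alpha_\theta$ integrates $\log(1+|u|)$, the value $h(0;\alpha_\theta)$ exists, and $\tilde\pi(\theta)=\pi(\theta)/h(0;\alpha_\theta)$ is positive and continuous on $\Theta$.

**A2** There is an envelope $G\ge1$ with $|g_\theta|\le G$ and $P_0G^2<\infty$. For each $\theta$, the map $g(y,\cdot)$ is continuous at $\theta$ for $P_0$-almost all $y$, and the covariance matrix of $g_\theta$ under $P_0$ is nonsingular.

Lemma 4.1 gives sufficient conditions for A1.

Let $\{(t_k,u_k)\}$ be a Poisson process on $(0,\infty)\times\mathbb R^m$ with intensity $t^{-1}e^{-t}dt\,\alpha_\theta(du)$. Let $E_1,E_2,\dots$ be independent standard exponential variables, independent of this process. Define

$$
Z_\theta=\sum_k t_ku_k,\qquad S_n(\theta)=\sum_{i=1}^nE_i\,g_\theta(y_i).
$$

The symbols $\mathbb P$ and $\mathbb E$ refer to these auxiliary variables, with the data held fixed.

**Lemma 2.1.** *With probability one, for all large $n$ and all $\theta$, the variable $S_n(\theta)$ has a bounded continuous density $q_{n,\theta}$, and*

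$$
h\Big(0;\alpha_\theta+\sum_i\delta_{g_\theta(y_i)}\Big)=\frac{\Gamma(A+n)}{\Gamma(A+n-m)}\,\ell_n(\theta),\qquad \ell_n(\theta)=\mathbb E\,q_{n,\theta}(-Z_\theta).
$$

*In particular, $\pi(\theta\mid\mathbf y_n)\propto\tilde\pi(\theta)\ell_n(\theta)$.*

The variable $S_n(\theta)/n$ is approximately normal with mean $\bar g_n(\theta)$ and covariance $\Sigma_\theta/n$. The cDP therefore acts as though the conditions were violated by the random amount $-Z_\theta/n$. A fixed violation probes the law of $Z_\theta$ at distance of order $n$.

## 3 The Misspecified Moment Condition Model

In Sections 3.1 and 3.2 we assume that $\Delta(\theta)\neq0$ for all $\theta\in\Theta$. We also assume there that $\alpha_\theta$ has a density $a_\theta$ with $\sup_{\theta,u}|u|^ma_\theta(u)<\infty$.

### 3.1 The limit of the posterior under joint power tails

**(B)** As $|u|\to\infty$, $a_\theta(u)/b_\theta(u)\to1$ uniformly in $\theta$. Here $b_\theta(u)$ is positive and jointly continuous for $u\ne0$, and is positively homogeneous in $u$ of degree $-m-\kappa$, where $\kappa>0$.

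The standard example is the multivariate $t$ distribution with $\kappa$ degrees of freedom.

**Theorem 3.1.** *Suppose (B) holds. With probability one,*

$$
n^{m+\kappa}\ell_n(\theta)\to\Gamma(\kappa)\,b_\theta(-\Delta(\theta))\quad\text{uniformly on }\Theta .
$$

*Hence the posterior density converges uniformly to*

$$
\pi_\infty(\theta)\propto\tilde\pi(\theta)\,b_\theta(-\Delta(\theta)).
$$

The limit is positive on all of $\Theta$. No value of $\theta$ is ever ruled out, and the prior is never forgotten.

### 3.2 The limit of the posterior under light tails

**(C1)** As $|u|\to\infty$, uniformly in $\theta$,
$$a_\theta(\mu_\theta+u)=\{1+o(1)\}\,b_\theta(u)\exp\{-I_\theta(u)\}.$$
The functions $b_\theta(u)$ and $I_\theta(u)$ are positive and jointly continuous for $u\ne0$. Both are positively homogeneous in $u$, and $I_\theta$ has degree $r>0$. With $I_\theta(0)=0$, the set $\{I_\theta\le1\}$ is convex. The maps $\mu_\theta$ and $I_\theta(u)$ are $C^2$ for $u\neq0$ and $\theta$ in a neighbourhood of $\Theta$.

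**(C2)** On that neighbourhood $g(y,\cdot)$ is $C^2$, and it and its first two derivatives are bounded by $G(y)$. Moreover $P_0G^{r+1}<\infty$.

**(C3)** The function $I_\theta(-\Delta(\theta))$ has a unique minimizer $\theta_*$. This point is interior to $\Theta$ and the Hessian there is positive definite.

Condition (C1) covers normal base measures, with $r=2$. Condition (C2) makes a distant new atom cheaper than reweighting the largest observation. Define

$$
\beta=\frac r{r+1},\qquad \Psi_\theta(z)=\min_{t>0}\{t+I_\theta(z/t)\}=\beta^{-1}\{rI_\theta(z)\}^{1/(r+1)},\qquad Q(\theta)=\Psi_\theta(-\Delta(\theta)).
$$

Put $H=\nabla^2Q(\theta_*)$ and $\lambda(\theta)=(\nabla_z\Psi_\theta)(-\Delta(\theta))$, and let

$$
B(\theta)=\beta Q(\theta)\lambda(\theta)^T\mu_\theta+\tfrac12\lambda(\theta)^T\Sigma_\theta\lambda(\theta).
$$

**Theorem 3.2.** *Suppose (C1)–(C3) hold. There are statistics $\hat\theta_n$ such that, with probability one, $\hat\theta_n\to\theta_*$ and*

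$$
\big\|\pi(\cdot\mid\mathbf y_n)-\mathcal N(\hat\theta_n,\,n^{-\beta}H^{-1})\big\|_{TV}\to0 .
$$

*Moreover,*

$$
\hat\theta_n=\theta_*+n^{-1/(r+1)}\{H^{-1}\nabla B(\theta_*)+o_P(1)\}+O_P(n^{-1/2}). \tag{3}
$$

The posterior spread $n^{-\beta/2}$ is always of larger order than $n^{-1/2}$. The ratio of the bias in (3) to this spread is of order $n^{(r-2)/(2r+2)}$, so normal tails are the critical case. If $r<2$, the credible ellipsoids of the normal limit cover $\theta_*$ with probability tending to one. If $r>2$ and $\nabla B(\theta_*)\ne0$, their coverage tends to zero.

### 3.3 The limit of the posterior under independent power tails

Let $V(\theta)=\{j:\Delta_j(\theta)=0\}$ be the set of conditions that are true at $\theta$, and let $v=\max_\theta|V(\theta)|$.

**(D1)** The maximum $v$ is attained at finitely many points $\theta^{(1)},\dots,\theta^{(L)}$, all interior to $\Theta$. With $V_l=V(\theta^{(l)})$, the subvector $\Delta_{V_l}$ has a derivative $D_l$ of rank $p$ at $\theta^{(l)}$. The class $\{g_\theta\}$ is $P_0$-Donsker.

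**(D2)** The measure $\alpha_\theta/A$ is the law of the vector with coordinates $\mu_j(W,\theta)+\sigma_j(W,\theta)X_j$, where $W,X_1,\dots,X_m$ are independent. Each $X_j$ has a symmetric unimodal density, and $\mathbb P(X_j>x)\sim c_jx^{-\kappa}$ with $c_j>0$ and $\kappa>(p-1)/2$.

**(D3)** The functions $|\mu_j|$ and $|\sigma_j|$ have an envelope $\bar\sigma(W)$ with finite moments of all orders. For each $\theta$, almost surely $\sigma_j(W,\cdot)$ is nonzero and continuous at $\theta$.

When $L=1$, (D1) says that one parameter value satisfies more conditions than any other. This is the kind of identification condition used in moment selection (Andrews 1999; Guo et al. 2018). Independent $t$ variables with more than $(p-1)/2$ degrees of freedom satisfy (D2) and (D3).

Let $\Sigma_l$ be the $V_l\times V_l$ block of $\Sigma_{\theta^{(l)}}$, and let $U_{nl}=\sqrt n\,\bar g_{n,V_l}(\theta^{(l)})$. Define

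$$
\mathcal I_l=D_l^T\Sigma_l^{-1}D_l,\qquad 
\hat\theta_{nl}=\theta^{(l)}-n^{-1/2}\mathcal I_l^{-1}D_l^T\Sigma_l^{-1}U_{nl},
$$
$$
J_{nl}=\min_x\,(U_{nl}+D_lx)^T\Sigma_l^{-1}(U_{nl}+D_lx).
$$

To first order, $\hat\theta_{nl}$ and $J_{nl}$ are the efficient GMM estimator and the overidentification statistic based only on the conditions in $V_l$.

**Theorem 3.3.** *Suppose (D1)–(D3) hold. Then*

$$
\Big\|\pi(\cdot\mid\mathbf y_n)-\sum_{l=1}^Lw_{nl}\,\mathcal N\big(\hat\theta_{nl},\,n^{-1}\mathcal I_l^{-1}\big)\Big\|_{TV}\to0\quad\text{in probability}.
$$

*The weights sum to one and satisfy*
$$w_{nl}\propto K_l\,\tilde\pi(\theta^{(l)})(\det\Sigma_l\det\mathcal I_l)^{-1/2}e^{-J_{nl}/2},$$
*where the constants $K_l\in(0,\infty)$ are given in (S9).*

For $L=1$ this is an oracle Bernstein–von Mises theorem. The variance $\mathcal I_1^{-1}$ is the efficiency bound of Chamberlain (1987) for the model that imposes only the true conditions, and credible ellipsoids have asymptotically correct coverage. The prior does not depend on $n$, contains no slack parameters, and involves no search over subsets of conditions.

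By Theorem 2.2 of Lee et al. (2025), $\mathrm{BF}_n=\int L_n(\theta)\pi(\theta)\,d\theta$ is the Bayes factor of model (1) against the unrestricted process $\mathcal D_\alpha$.

**Corollary 3.4.**

*(i) Under the conditions of Theorem 3.1, $n^\kappa\mathrm{BF}_n$ has a finite positive limit almost surely.*

*(ii) Under those of Theorem 3.2, $n^{-\beta}\log\mathrm{BF}_n\to-Q(\theta_*)$ almost surely.*

*(iii) Under those of Theorem 3.3, $\log\mathrm{BF}_n=\{(v-p)/2-\kappa(m-v)\}\log n+O_P(1)$.*

In (iii), the Bayes factor favours a false model over the unrestricted one when $v-p>2\kappa(m-v)>0$. This happens with Cauchy tails, one parameter and five conditions, of which one is false.

## 4 Applications

For the modified posterior, the base measure on $\mathbb R^m$ is chosen freely, so the conditions on it do not restrict $g$. This section treats the exact posterior of model (1).

**Lemma 4.1.** *Let $\pi$ be positive and continuous. Suppose that under $\alpha/A$ we have $g_\theta=\mu_\theta+\rho(W,\theta)X$, with $\mu_\theta$ continuous and $X$ independent of $W$. Let $X$ have a bounded, positive, continuous density and a finite logarithmic moment. Let the scalar $\rho$ have an integrable envelope and be almost surely nonzero and continuous at each $\theta$. If $A>m$, or if $|\rho|$ is bounded away from zero, then A1 holds.*

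### 4.1 Minimum distance estimation

Let $g_\theta(y)=y-\psi(\theta)$, with $\psi$ of class $C^2$. Lemma 4.1 applies with $\rho=1$.

For a multivariate $t$ base measure with scale matrix $\Omega$, Theorem 3.1 gives

$$
\pi_\infty(\theta)\propto\tilde\pi(\theta)\{\Delta(\theta)^T\Omega^{-1}\Delta(\theta)\}^{-(m+\kappa)/2}. \tag{4}
$$

For a Cauchy base measure, the Dirichlet mean has the same Cauchy law by stability (see Yamato 1984). This yields the first row of the table in Section 1.

For a normal base measure with covariance $\Omega$, Theorem 3.2 applies with $r=2$ and $Q=\frac32(\Delta^T\Omega^{-1}\Delta)^{1/3}$. Thus $\theta_*$ is the GMM pseudo-true value whose weight matrix is the precision of the base measure.

This target can be placed anywhere. Let $\psi$ be linear and injective, and let $\theta^\circ$ be any interior point of $\Theta$. If $P_0y$ is outside the range of $\psi$, so is $\Delta(\theta^\circ)$. Some inner product $\Omega^{-1}$ then makes $\Delta(\theta^\circ)$ orthogonal to that range, and $\theta_*=\theta^\circ$. For the same data, every interior point of $\Theta$ is therefore the posterior limit under some normal base measure.

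Independent $t$ coordinates with $\kappa>(p-1)/2$ satisfy (D2) and (D3).

### 4.2 Instrumental regression

Let $y=(z,w)$ and $g_\theta(y)=z\,\rho(w,\theta)$, with instruments $z\in\mathbb R^m$. Take $z$ and $w$ independent under the base measure. Let $\rho$ and $A$ be as in Lemma 4.1, with an envelope that has all moments under $\alpha$.

If $z$ is centred multivariate $t$ with density $f$, then $a_\theta(u)=A\,\mathbb E\{|\rho|^{-m}f(u/\rho)\}$. Dominated convergence gives (B), and the limit is (4) multiplied by $\int|\rho(w,\theta)|^\kappa d\alpha$.

Next let $\rho=w_0-w_1^T\theta$, with $z\sim\mathcal N(0,\Omega)$ and $w\sim\mathcal N(0,\Omega_w)$ under the base measure. Put $s_\theta^2=(1,-\theta^T)\Omega_w(1,-\theta^T)^T$ and $x=(u^T\Omega^{-1}u)^{1/2}/s_\theta$. In terms of the modified Bessel function,

$$
a_\theta(u)=Cs_\theta^{-m}x^{(1-m)/2}K_{(m-1)/2}(x)\sim C's_\theta^{-m}x^{-m/2}e^{-x}.
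$$

So (C1) holds with $r=1$. Under (C2) and (C3), the posterior contracts at rate $n^{-1/4}$ to the minimizer of $\Delta^T\Omega^{-1}\Delta/s_\theta^2$. This is the limited information maximum likelihood criterion, with the covariance matrices of the base measure replacing those of the data.

Finally, if $z$ has independent centred $t$ coordinates with $\kappa>(p-1)/2$, then (D2) and (D3) hold with $\sigma_j=\rho$. Under (D1) with $L=1$, the posterior discards the invalid instruments. This covers nonlinear residuals and the quantile residual $\rho=\tau-1\{w_0\le w_1^T\theta\}$.

### 4.3 Moment estimation

In the moment model of Lee et al. (2025), $\alpha_\theta$ is carried by a curve, and a different limit appears. Let $y$ be real, let $\theta$ consist of its first $m-1$ moments, and restrict the $m$th moment to equal $\varphi(\theta)$:

$$
g_\theta(y)=\big(y-\theta_1,\ \dots,\ y^{m-1}-\theta_{m-1},\ y^m-\varphi(\theta)\big).
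$$

Here $\varphi$ is $C^1$ near $\Theta$. Zero skewness and a prescribed kurtosis are restrictions of this form. Let $\theta^0$ and $\hat\theta_n$ be the vectors of the first $m-1$ population and sample moments. Put $d=\varphi(\theta^0)-P_0y^m$.

**Theorem 4.2.** *Suppose A1 and A2 hold, $\theta^0$ is interior to $\Theta$, and $\alpha$ has a density $a(x)\sim c_0|x|^{-\kappa-1}$ as $|x|\to\infty$, with $c_0,\kappa>0$. Suppose $d\neq0$, with $d>0$ if $m$ is even. With probability one, the posterior law of*

$$
\Big(n^{\min(1/2,\,1-j/m)}(\theta_j-\hat\theta_{nj})\Big)_{j<m}
$$

*converges weakly to the law of*

$$
\Big(1\{2j\le m\}N_j+1\{2j\ge m\}\,\tau X^j\Big)_{j<m}.
$$

*Here $\tau\sim\mathrm{Gamma}(\kappa/m,1)$, and $X$ is a uniformly chosen real root of $\tau X^m=d$. The vector $N$ is independent of $(\tau,X)$ and is centred normal with the covariance of $(y^j)_{j<m}$ under $P_0$.*

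For example, take a $t_5$ base measure, as in the data analysis of Lee et al., and prescribe a kurtosis larger than the true one. The posterior of the mean has its usual limit. That of the second moment is shifted upwards by $(\tau d/n)^{1/2}$. That of the third moment has a bimodal limit on the scale $n^{-1/4}$.

## 5 Discussion

The base measure of a Dirichlet process is usually regarded as worth $A$ observations, and its tails are chosen for convenience. Once the process is conditioned on restrictions that may be false, those tails decide whether the posterior concentrates, where, and how fast. Among the choices studied here, independent power tails alone give a target that is free of the base measure, together with efficient inference, when one parameter value satisfies the most conditions.

The results have limits. They assume a compact parameter space, and they are pointwise in $P_0$. In particular, Theorem 3.3 does not assert uniform coverage over violations that shrink with $n$. We have not treated base measures under which $g_\theta$ is bounded, or the case of even $m$ and $d<0$ in Theorem 4.2. In those cases a distant atom cannot repair the violation.

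# Supplementary Material

Constants $c,C>0$ do not depend on $n$ or $\theta$ and may change from line to line. We often omit $\theta$, and write $g_i=g_\theta(y_i)$ and $G_n=\max_{i\le n}G(y_i)$. The $\mathcal N(0,\Sigma)$ density is $\phi_\Sigma$.

We use two standard facts. If $P_0G^s<\infty$, then $G_n=o(n^{1/s})$ almost surely. Also, suppose a family of functions is indexed by a compact set, has an integrable envelope, and is almost surely continuous at each index. Then its means are continuous, and its sample means converge to them uniformly almost surely (Tauchen 1985, Lemma 1). Except in statements made in probability, we fix a data sequence for which these conclusions hold.

## S1 Preliminary results and proof of Lemma 2.1

**Lemma S1.** *(i) For all large $n$, all $\theta$ and all factors $f_i\in[1/2,2]$, the sum $\sum_i(E_i-1)f_ig_i$ has a continuous density whose value at $x$ is at most*

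$$
Cn^{-m/2}\exp\{-c\min(|x|^2/n,\ |x|/G_n)\}\le C'n^{-m/2}\exp(-c|x|/\sqrt n).
$$

*(ii) Let $\tilde q_{n,\theta}(w)=n^{m/2}q_{n,\theta}(n\bar g_n+\sqrt n\,w)$. Then $\sup_{\theta,w}|\tilde q_{n,\theta}(w)-\phi_{\Sigma_\theta}(w)|\to0$.*

*Both statements also hold for the vector $(1,g_\theta)$ in dimension $m+1$.*

*Proof.* The only nondegeneracy used is that the second moment matrix is nonsingular. By A2 this holds for both vectors. The uniform law gives $c_1>0$ such that eventually $n^{-1}\sum_i\min\{(e^Tg_i)^2,1\}\ge c_1$ for all $\theta$ and all unit vectors $e$. We have $\log(1+xs)\ge s\log(1+x)$ for $x\ge0$ and $s\in[0,1]$. So for factors $f_i\in[1/4,4]$, the characteristic function has modulus

$$
\prod_i\{1+f_i^2(u^Tg_i)^2\}^{-1/2}\le(1+|u|^2/16)^{-c_1n/2}. \tag{S1}
$$

Fourier inversion gives a continuous density bounded by $Cn^{-m/2}$.

Now let $f_i\in[1/2,2]$ and $|\lambda|\le1/(4G_n)$. Exponential tilting by $\lambda$ replaces $f_i$ by $f_i/(1-f_i\lambda^Tg_i)\in[1/4,4]$. Since $-\log(1-s)\le s+s^2$ for $|s|\le1/2$, the density at $x$ is at most
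$$Cn^{-m/2}\exp(-\lambda^Tx+C_1n|\lambda|^2).$$
Take $\lambda$ in the direction of $x$, with $|\lambda|=\min\{|x|/(2C_1n),1/(4G_n)\}$. This gives the first bound in (i). The second follows from $G_n\le\sqrt n$.

Since $G_n=o(\sqrt n)$, the characteristic function of $\tilde q_{n,\theta}$ converges to $\exp(-u^T\Sigma_\theta u/2)$ for each $u$, uniformly in $\theta$. By (S1) it is bounded by $\{1+|u|^2/(16n)\}^{-c_1n/2}$, which decreases in $n$ and is eventually integrable. Fourier inversion proves (ii). ∎

*Proof of Lemma 2.1.* Put $T=\sum_kt_k$, $Z^+=(T,Z)$ and $T_n=T+\sum_iE_i$. By the gamma construction of the Dirichlet process, $M=(Z+S_n)/T_n$ is the mean of a Dirichlet process with parameter $\alpha_\theta+\sum_i\delta_{g_i}$. It is independent of $T_n\sim\mathrm{Gamma}(A+n,1)$.

Let $q_n^+$ be the density of $\sum_iE_i(1,g_i)$. Then $M$ has density

$$
h_n(\xi)=\mathbb E\int_0^\infty s^m\,q_n^+\big(s(1,\xi)-Z^+\big)\,ds. \tag{S2}
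$$

By Lemma S1 the integrand is at most $Cs^m\exp(-c|s-T-n|/\sqrt n)$. Hence $h_n$ is bounded and continuous. The functions $\mathbb E\{T_n^{-m}h_n(x/T_n)\}$ and $\mathbb E\,q_n(x-Z)$ are both continuous densities of $Z+S_n$, so they agree at $x=0$. Finally, $\mathbb ET_n^{-m}=\Gamma(A+n-m)/\Gamma(A+n)$. ∎

**Lemma S2.** *Let $\{x_k\}$ be a Poisson process whose intensity $\nu$ satisfies $\int|x|^s\nu(dx)\le C_0$ for some $s\in(0,1)$. Then $\mathbb E(\sum|x_k|)^s\le C_0$. For $R>1$ and $K>0$,*

$$
\mathbb P\Big(\max_k|x_k|\le R,\ \sum_k|x_k|\ge KR\Big)\le e^{C_0}R^{-sK}.
$$

*Proof.* The first claim follows from subadditivity of $x^s$. For the second, put $a=s\log R/R$. If $|x|\le R$, convexity gives $e^{a|x|}-1\le R^s|x|/R\le|x|^s$. Therefore $\mathbb E\exp(a\sum_{|x_k|\le R}|x_k|)\le e^{C_0}$, and Markov's inequality applies. ∎

When $\alpha_\theta$ has a density, the jumps $x_k=t_ku_k$ of $Z$ form a Poisson process with intensity

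$$
\nu_\theta(z)=\int_0^\infty a_\theta(z/t)\,t^{-m-1}e^{-t}\,dt. \tag{S3}
$$

Let $\|\cdot\|$ be a norm, possibly asymmetric, and let $J$ be the almost surely unique jump of largest norm. The Mecke equation (Last and Penrose 2017, Theorem 4.1) gives, for $f\ge0$,

$$
\mathbb Ef(Z,Z-J)=\int\mathbb E\big[f(z,Z)\,\nu(z-Z)\,1\{\|z-Z\|>\|J\|\}\big]\,dz. \tag{S4}
$$

## S2 Proof of Theorem 3.1

Condition (B) and the bound on $|u|^ma_\theta(u)$ give $a_\theta\le Cb_\theta$. By (S3) and homogeneity,

$$
\frac{\nu_\theta(z)}{b_\theta(z)}=\int_0^\infty\frac{a_\theta(z/t)}{b_\theta(z/t)}\,t^{\kappa-1}e^{-t}\,dt .
$$

This ratio is bounded, and it tends to $\Gamma(\kappa)$ as $|z|\to\infty$, uniformly in $\theta$. For $0<s<\min(\kappa,1)$ we have $\int|z|^s\nu_\theta(z)dz=\Gamma(s)\int|u|^sd\alpha_\theta\le C$. So Lemma S2 applies uniformly in $\theta$.

Let $2\eta_0=\min|\Delta|>0$ and $\mathcal B_n=\{z:|z+n\bar g_n|\le n^{3/4}\}$. Use the Euclidean norm to define $J$, and split $\ell_n=\mathbb E\,q_n(-Z)$ into three parts.

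On $\{Z\notin\mathcal B_n\}$, Lemma S1 gives $q_n(-Z)\le C\exp(-cn^{1/4})$.

On $\{Z\in\mathcal B_n,\ |J|\le\eta n\}$, we have $\sum|x_k|\ge\eta_0n$. By Lemma S2 this event has probability at most $C(\eta n)^{-s\eta_0/\eta}$. Fix $\eta<\eta_0$ so small that this is $o(n^{-m-\kappa})$. Since $q_n\le C$, this part is also $o(n^{-m-\kappa})$.

By (S4), the remaining part is

$$
\int_{\mathcal B_n}q_n(-z)\,\mathbb E\big[\nu(z-Z)\,1\{|z-Z|>\max(\eta n,|J|)\}\big]\,dz .
$$

After multiplication by $n^{m+\kappa}$, the variable inside the expectation is bounded by a constant. By Lemma S2, $Z$ and $J$ are tight uniformly in $\theta$. The variable therefore converges in probability to $\Gamma(\kappa)b_\theta(-\Delta(\theta))$, uniformly in $\theta$ and $z\in\mathcal B_n$. Lemma S1 gives $\int_{\mathcal B_n}q_n(-z)dz\to1$, which proves the first claim. The second follows from Lemma 2.1 and A1. ∎

## S3 Proof of Theorem 3.2

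Put $\varepsilon=n^{-1/(r+1)}$. Then $n\varepsilon=\varepsilon^{-r}=n^\beta$, and $\varepsilon G_n\to0$ by (C2). Let $2\eta_0=\min|\Delta|$. The estimates below are uniform in $\theta$ and in $u$ with $|u+\Delta(\theta)|\le\eta_0$. We call a term *negligible* if it is eventually at most $\exp[-n^\beta\{Q(\theta)+c\}]$ for some $c>0$.

**Step 1: the jump intensity.** Substitute $t=n^\beta\tau$ in (S3):

$$
\nu(nu)=n^{-m\beta}\int_0^\infty a_\theta\big(u/(\tau\varepsilon)\big)\,\tau^{-m-1}e^{-n^\beta\tau}\,d\tau .
$$

By the bound on $|x|^ma_\theta(x)$, the range $\tau\ge\tau_1$ contributes at most $Ce^{-n^\beta\tau_1}$. For $\tau\le\tau_1$, (C1) applies, and the exponential factor of the integrand is $e^{-n^\beta\Phi(\tau)}$ with

$$
\Phi(\tau)=\tau+I_\theta(u/\tau-\varepsilon\mu_\theta)\ge c\tau^{-r}.
$$

The other factors are bounded by powers of $n$ and $1/\tau$. Hence, for large $\tau_1$ and small $\tau_0$, the range outside $[\tau_0,\tau_1]$ contributes at most $e^{-Kn^\beta}$, with $K$ as large as we wish.

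On $[\tau_0,\tau_1]$, the function $\Phi$ converges in $C^2$ to $\tau+\tau^{-r}I_\theta(u)$. This limit has a positive second derivative and an interior minimum at $\tau=\beta\Psi_\theta(u)$. Laplace's method gives a constant $\gamma$ and a positive continuous function $k_\theta(u)$ such that

$$
\nu_\theta(nu)=\{1+o(1)\}\,n^\gamma k_\theta(u)\exp\{-n^\beta\Psi(u,\theta,\varepsilon)\},\qquad \Psi(u,\theta,\varepsilon)=\min_{[\tau_0,\tau_1]}\Phi . \tag{S5}
$$

By the implicit function and envelope theorems, $\Psi$ is $C^2$ in $(u,\theta,\varepsilon)$ for small $|\varepsilon|$. It satisfies

$$
\Psi(u,\theta,0)=\Psi_\theta(u),\qquad \partial_\varepsilon\Psi(u,\theta,0)=-\beta\,\Psi_\theta(u)\,\nabla\Psi_\theta(u)^T\mu_\theta. \tag{S6}
$$

**Step 2: reduction to one jump.** By (C1), $\|z\|=\Psi_\theta(z)^{1/\beta}$ is an asymmetric norm, uniformly comparable to $|z|$. Use it to define $J$. Put $Y=\sum_k\Psi_\theta(x_k)$, so that $\Psi_\theta(Z)\le Y$.

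We have $\Psi_\theta(tx)=t^\beta\Psi_\theta(x)\le t+I_\theta(x)$. Also $e^{sy}-1\le ye^{sy}$ for $y\ge0$ and $0<s<1$. Therefore

$$
\log\mathbb Ee^{sY}\le\int_0^\infty t^{\beta-1}e^{-(1-s)t}dt\int\Psi_\theta\,e^{sI_\theta}\,d\alpha_\theta\le C_s\qquad(0<s<1), \tag{S7}
$$

where the last bound follows from (C1).

Take $\eta,\eta_1\le\eta_0/2$, and let $\mathcal B_n=\{z:|z/n+\Delta|\le\eta_1\}$. If $z\in\mathcal B_n$ and $|Z|\le\eta n$, then (S5) gives

$$
\frac{\nu(z-Z)}{\nu(z)}\le C\exp(Cn^{\beta-1}|Z|)\le C\exp(C\eta^{1-\beta}Y).
$$

Fix $\eta$ so small that the right side is bounded in $L^2$, using (S7). By (S5) and tightness of $Y$, the ratio tends to one in probability, uniformly. By (S4), the event $\{Z\in\mathcal B_n,\ |Z-J|\le\eta n\}$ thus contributes
$$\{1+o(1)\}\int_{\mathcal B_n}q_n(-z)\nu(z)\,dz$$
to $\ell_n$.

Suppose next that $Z\in\mathcal B_n$ and $|Z-J|>\eta n$. Order the numbers $p_k=\|x_k\|/\|Z\|$ decreasingly. The triangle inequality gives $\sum_kp_k\ge1$ and $\sum_{k\ge2}p_k\ge c\eta$. Choose $\eta'\in(0,1)$ with $(1-\eta')^\beta+(c\eta)^\beta>1$. If $p_1\le1-\eta'$, then $\sum p_k^\beta\ge(1-\eta')^{\beta-1}>1$. Otherwise $\sum p_k^\beta\ge(1-\eta')^\beta+(c\eta)^\beta$.

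In both cases $Y\ge(1+2\zeta)\Psi_\theta(Z)$, for some $\zeta>0$ that does not depend on $\eta_1$. Fix $\eta_1$ so small that this implies $Y\ge(1+\zeta)n^\beta Q(\theta)$. We have $q_n\le C$ and $\min Q>0$. So (S7), with $s$ close to one, shows that this event contributes a negligible term.

Finally, on $\{Z\notin\mathcal B_n\}$, Lemma S1 gives $q_n(-Z)\le C\exp(-cn/G_n)$. This is negligible because $\varepsilon G_n\to0$. Hence

$$
\ell_n(\theta)=\{1+o(1)\}\,\mathbb E\big[\nu(-S_n);\ |S_n/n-\Delta|\le\eta_1\big]+\text{a negligible term}.
$$

**Step 3: the saddle point.** Define

$$
\Lambda_n(s,\lambda,\theta)=\Psi(-s,\theta,\varepsilon)+\lambda^Ts+\frac1{n\varepsilon}\sum_i\log\{1-\varepsilon\lambda^Tg_\theta(y_i)\}.
$$

For bounded $\lambda$, the last term differs from $-\lambda^T\bar g_n(\theta)$ by $O(\varepsilon)$ in $C^2$ norm. This uses $\varepsilon G_n\to0$ and $P_0G^2<\infty$. Hence, for $|s-\Delta(\theta)|\le\eta_0$ and bounded $\lambda$, the function $\Lambda_n$ converges in $C^2$ to

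$$
\Lambda(s,\lambda,\theta)=\Psi_\theta(-s)+\lambda^T\{s-\Delta(\theta)\}.
$$

As a function of $(s,\lambda)$, the limit is stationary at $(\Delta(\theta),\lambda(\theta))$, with value $Q(\theta)$. Its Hessian there is invertible, because the off-diagonal blocks are identity matrices and the $\lambda\lambda$ block is zero.

By the implicit function theorem and compactness of $\Theta$, $\Lambda_n$ eventually has a stationary point $(s_n(\theta),\lambda_n(\theta))$ that converges uniformly to this one. Let $Q_n(\theta)$ be the stationary value. Its gradient is $\partial_\theta\Lambda_n$, and its Hessian is a Schur complement of $\nabla^2\Lambda_n$. Thus $Q_n\to Q$ uniformly on $\Theta$, and in $C^2$ near $\theta_*$.

Put $R=S_n/n-s_n$. On the event $|S_n/n-\Delta|\le\eta_1$, stationarity in $s$ gives

$$
\Psi(-S_n/n,\theta,\varepsilon)=\Psi(-s_n,\theta,\varepsilon)-\lambda_n^TR+O(|R|^2).
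$$

Let $\tilde{\mathbb E}$ denote expectation after tilting by $\exp(\varepsilon\lambda_n^TS_n)$. The $E_i$ are then exponential with means $(1-\varepsilon\lambda_n^Tg_i)^{-1}\in[1/2,2]$. Stationarity in $\lambda$ gives $\tilde{\mathbb E}R=0$. By (S5), the expectation at the end of Step 2 equals

$$
\{1+o(1)\}\,n^\gamma e^{-n^\beta Q_n(\theta)}\ \tilde{\mathbb E}\big[k_\theta(-S_n/n)\,e^{O(n^\beta|R|^2)};\ |S_n/n-\Delta|\le\eta_1\big].
$$

On this event, $n^\beta|R|^2=o(1)\min(n|R|^2,\,n|R|/G_n)$. By Lemma S1(i), the tilted density of $w=\sqrt nR$, multiplied by the exponential factor, is therefore at most $Ce^{-c|w|}$ there. For bounded $w$ the exponential factor tends to one. It follows that, uniformly on $\Theta$,

$$
\ell_n(\theta)=\{1+o(1)\}\,n^\gamma\,k_\theta(-\Delta(\theta))\exp\{-n^\beta Q_n(\theta)\}. \tag{S8}
$$

**Step 4: the posterior and its centre.** Let $\hat\theta_n$ minimize $Q_n$. By (C3), $\hat\theta_n\to\theta_*$, and eventually $Q_n(\theta)-Q_n(\hat\theta_n)\ge c|\theta-\hat\theta_n|^2$ on $\Theta$. For each $x$,
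$$n^\beta\{Q_n(\hat\theta_n+n^{-\beta/2}x)-Q_n(\hat\theta_n)\}\to x^THx/2.$$
Now (S8), A1 and dominated convergence give the limit in total variation.

Let $\mathbf x_n=(s_n(\hat\theta_n),\lambda_n(\hat\theta_n),\hat\theta_n)$, and let $\mathbf x_*$ be its limit. These are stationary points of $\Lambda_n$ and $\Lambda$ in all variables. The matrix $\mathbf H=\nabla^2\Lambda(\mathbf x_*)$ is invertible, since the Schur complement of its $(s,\lambda)$ block is $H$. Hence
$$\mathbf x_n-\mathbf x_*=-\{\mathbf H^{-1}+o(1)\}\nabla\Lambda_n(\mathbf x_*).$$

Expand the logarithm in $\Lambda_n$ to second order. The remainder in the gradient is $O(\varepsilon^2G_n)=o(\varepsilon)$. The central limit theorem for $\bar g_n(\theta_*)$ and its derivative then gives

$$
\nabla\Lambda_n(\mathbf x_*)=\varepsilon\nabla\Lambda^{(1)}(\mathbf x_*)+o(\varepsilon)+O_P(n^{-1/2}),\qquad 
\Lambda^{(1)}=\partial_\varepsilon\Psi(-s,\theta,0)-\tfrac12\lambda^T\Sigma_\theta\lambda .
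$$

By (S6), $\Lambda^{(1)}(\Delta(\theta),\lambda(\theta),\theta)=-B(\theta)$. Block inversion and the chain rule show that the $\theta$ component of $-\mathbf H^{-1}\nabla\Lambda^{(1)}(\mathbf x_*)$ is $H^{-1}\nabla B(\theta_*)$. This proves (3). ∎

## S4 Proofs of Theorem 3.3 and Corollary 3.4

For a real sequence $b$, put $[b]=(\sum_k|b_k|^s)^{1/s}$, where $s=\min(\kappa,1)$.

**Lemma S3.** *Let $X_{1j},X_{2j},\dots$ be independent copies of $X_j$, and let $0<[b]<\infty$. Then $Y_b=\sum_kb_kX_{kj}$ has a density satisfying $f_b(x)\le C[b]^\kappa|x|^{-\kappa-1}$. If $[b^{(n)}-b]\to0$ and $|x_n|\to\infty$, then*
$$|x_n|^{\kappa+1}f_{b^{(n)}}(x_n)\to\kappa c_j\sum_k|b_k|^\kappa.$$

*Proof.* First, $\mathbb P(|Y_b|>x)\le C[b]^\kappa x^{-\kappa}$. For $\kappa>1$ this holds because weak $L^\kappa$ is normable. For $\kappa\le1$, truncation, symmetry and Chebyshev's inequality bound the probability by $\sum_k\mathbb E\min\{(b_kX_j/x)^2,1\}$, which is at most $C\sum_k|b_k/x|^\kappa$.

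Symmetric unimodality is preserved by convolution (Wintner's theorem) and by weak limits. So $f_b$ can be taken symmetric and nonincreasing on $(0,\infty)$. Then $f_b(x)\le2x^{-1}\mathbb P(Y_b>x/2)$ for $x>0$, which proves the bound.

Regularly varying tails are asymptotically additive over finite independent sums (Feller 1971, VIII.8). Write $b^{(n)}$ as a fixed finite truncation of $b$ plus a remainder whose $[\cdot]$ is arbitrarily small for large $n$. Applying the tail bound to the remainder gives
$$x_n^\kappa\,\mathbb P(Y_{b^{(n)}}>x_n)\to c_j\sum_k|b_k|^\kappa$$
for every $x_n\to\infty$. By monotonicity, $f_{b^{(n)}}(x_n)$ lies between its averages over $[x_n,(1+\eta)x_n]$ and $[(1-\eta)x_n,x_n]$. Let $n\to\infty$ and then $\eta\to0$. ∎

*Proof of Theorem 3.3.* By (D2) we may write

$$
Z_{\theta,j}=\sum_kt_k\mu_j(W_k,\theta)+\sum_kt_k\sigma_j(W_k,\theta)X_{kj}.
$$

Given $\mathcal F=\sigma\{(t_k,W_k)\}$, these coordinates are independent. Put $\Xi=1+[(t_k\bar\sigma(W_k))_k]$. By (D3), all cumulants of $\sum_k\{t_k\bar\sigma(W_k)\}^s$ are finite, so $\Xi$ has all moments. The first sum above is at most $\Xi$ in absolute value, and Lemma S3 applies to the second.

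**Step 1: a global bound.** Put $u=\sqrt n\,\bar g_n(\theta)$. Lemma S1 gives

$$
\ell_n(\theta)\le Cn^{-m/2}\,\mathbb E\prod_j\mathbb E\big[e^{-c|u_j+Z_j/\sqrt n|}\,\big|\,\mathcal F\big].
$$

We claim that the $j$th factor is at most $C\,\Xi^{\kappa+1}\omega_n(u_j)$, where

$$
\omega_n(x)=e^{-c|x|/2}+n^{-\kappa/2}(1+|x|)^{-\kappa-1}.
$$

The factor is at most one, so the claim holds if $|u_j|\le1$ or $\Xi>\sqrt n|u_j|/4$. Otherwise, the event $|Z_j|\le\sqrt n|u_j|/2$ contributes at most $e^{-c|u_j|/2}$. Off this event, the conditional density of $Z_j$ is at most $C\Xi^\kappa(\sqrt n|u_j|)^{-\kappa-1}$, while the exponential has Lebesgue integral $C\sqrt n$. This proves the claim, and hence

$$
\ell_n(\theta)\le Cn^{-m/2}\prod_j\omega_n(u_j).
$$

We have $\omega_n\le2$ everywhere. For fixed $\eta>0$, we have $\omega_n(x)\le Cn^{-\kappa-1/2}$ when $|x|\ge\eta\sqrt n$.

**Step 2: the local limit.** Put $r_n=n^{m/2+(\kappa+1/2)(m-v)}$ and

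$$
K_l=\mathbb E\tilde K_l,\qquad 
\tilde K_l=\prod_{j\notin V_l}\frac{\kappa c_j\sum_k|t_k\sigma_j(W_k,\theta^{(l)})|^\kappa}{|\Delta_j(\theta^{(l)})|^{\kappa+1}}. \tag{S9}
$$

Let $\theta_n\to\theta^{(l)}$, and let $f_{nj}$ be the density of $Z_{\theta_n,j}$ given $\mathcal F$. Integrating over the coordinates outside $V_l$ gives

$$
r_n\ell_n(\theta_n)=\mathbb E\int\tilde q_{n,\theta_n}\big(-u_{V_l}-Z_{V_l}/\sqrt n,\ w\big)\prod_{j\notin V_l}n^{\kappa+1}f_{nj}(-n\bar g_{nj}-\sqrt n\,w_j)\,dw .
$$

The range $|w|>n^{1/4}$ contributes at most $Cr_ne^{-cn^{1/4}}$. On the remaining range, for fixed $\mathcal F$, the product converges uniformly to $\tilde K_l$ by Lemma S3. By Lemma S1, the integral of $\tilde q_{n,\theta_n}(x,w)$ over that range converges to $\phi_{\Sigma_l}(x)$, uniformly in $x$. Also $Z_{V_l}/\sqrt n\to0$ in conditional probability.

Step 1 bounds the conditional expectation given $\mathcal F$ by $C\Xi^{m(\kappa+1)}$. Dominated convergence therefore yields

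$$
r_n\ell_n(\theta_n)-K_l\,\phi_{\Sigma_l}\big(\sqrt n\,\bar g_{n,V_l}(\theta_n)\big)\to0.
$$

By A2, $\theta\mapsto g_\theta$ is continuous in $L^2(P_0)$. So (D1) gives $\sqrt n\,\bar g_{n,V_l}(\theta^{(l)}+x/\sqrt n)=U_{nl}+D_lx+o_P(1)$, uniformly for bounded $x$. Thus, for every $R$,

$$
\sup_{|x|\le R}\big|r_n\ell_n(\theta^{(l)}+x/\sqrt n)-K_l\phi_{\Sigma_l}(U_{nl}+D_lx)\big|=o_P(1). \tag{S10}
$$

**Step 3: the remaining mass.** Choose small disjoint balls around the $\theta^{(l)}$. On the $l$th ball we may assume that $|\Delta_{V_l}(\theta)|\ge c|\theta-\theta^{(l)}|$, and that the other coordinates of $\Delta$ are bounded away from zero.

Outside the balls, the $v$th smallest of the $|\Delta_j(\theta)|$ is continuous and positive. So at least $m-v+1$ coordinates of $\bar g_n(\theta)$ exceed a fixed $\eta>0$ in absolute value. By Step 1, the integral of $n^{p/2}r_n\ell_n$ over this region is $O(n^{p/2-\kappa-1/2})$, which tends to zero by (D2).

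The Donsker property gives $\sup_\theta\sqrt n|\bar g_n-\Delta|=O_P(1)$. Inside the $l$th ball, Step 1 therefore gives
$$r_n\ell_n(\theta^{(l)}+x/\sqrt n)\le C\,\omega_n\big(\{c|x|-O_P(1)\}_+\big).$$
Integrate over $R\le|x|\le\sqrt n$. The exponential term of $\omega_n$ contributes an amount that is small in probability when $R$ is large. The other term contributes $O_P(n^{-\kappa/2}\log n+n^{(p-1)/2-\kappa})=o_P(1)$.

Together with (S10), these bounds show that $n^{p/2}r_n\tilde\pi\ell_n$ is within $o_P(1)$ in $L^1$ of

$$
\sum_l K_l\,\tilde\pi(\theta^{(l)})\,n^{p/2}\,\phi_{\Sigma_l}\big(U_{nl}+\sqrt nD_l(\theta-\theta^{(l)})\big).
$$

Completing the square shows that the $l$th term is the density of $\mathcal N(\hat\theta_{nl},n^{-1}\mathcal I_l^{-1})$ multiplied by

$$
(2\pi)^{-(v-p)/2}K_l\,\tilde\pi(\theta^{(l)})(\det\Sigma_l\det\mathcal I_l)^{-1/2}e^{-J_{nl}/2}.
$$

Since $J_{nl}=O_P(1)$, these multipliers are bounded away from zero in probability. Normalizing completes the proof. ∎

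*Proof of Corollary 3.4.* By Lemma 2.1, $\mathrm{BF}_n=\{1+o(1)\}n^m\int\tilde\pi\ell_n\,d\theta$. The three claims follow from Theorem 3.1, from (S8), and from the $L^1$ approximation just proved. ∎

## S5 Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* Let $w_k$ be the weights of $F\sim\mathcal D_\alpha$. The Dirichlet mean is $\mu_\theta+\sum_kw_k\rho(W_k,\theta)X_k$. Let $b$ be the almost surely unique coefficient $w_k\rho(W_k,\theta)$ of largest modulus, and let $R$ be the sum of the other terms. If $f$ is the density of $X$, then

$$
h(x;\alpha_\theta)=\mathbb E\big[|b|^{-m}f\big((x-\mu_\theta-R)/b\big)\big]>0.
$$

Along any convergent sequence of values of $(x,\theta)$, the integrand converges almost surely. It suffices to show that $|b|^{-m}$ is uniformly integrable along the sequence.

Let $\mathcal C=\{|\rho(\cdot,\theta)|>\eta\}$. Then $|b|\ge\eta F(\mathcal C)w^*$, where $w^*$ is the largest weight of the normalized restriction of $F$ to $\mathcal C$. This weight is independent of $F(\mathcal C)$. Considering the first $k$ stick-breaking fractions gives $\mathbb P(w^*\le x)\le C_kx^k$ for every $k$.

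If $|\rho|$ is bounded away from zero, then $F(\mathcal C)=1$ for small $\eta$. If $A>m$, Fatou's lemma gives $\eta>0$ and $m'>m$ with $\alpha(\mathcal C)>m'$ eventually along the sequence. The beta variable $F(\mathcal C)$ then has a bounded negative moment of some order greater than $m$. In both cases uniform integrability follows. ∎

*Proof of Theorem 4.2.* Extend $\varphi$ from $\Theta$ to a bounded $C^1$ function with bounded gradient. Write $\xi=(\xi',\xi_m)\in\mathbb R^m$ and $\Upsilon(\xi)=\xi_m-\varphi(\xi')$. Let $\xi^0$ and $\hat\xi_n$ be the vectors of the first $m$ population and sample moments, so that $\Upsilon(\xi^0)=-d$.

Let $\{(t_k,x_k)\}$ be Poisson with intensity $t^{-1}e^{-t}dt\,\alpha(dx)$. We use the notation of the proof of Lemma 2.1, with $(y,\dots,y^m)$ in place of $g_\theta$. The posterior density is then proportional to $\tilde\pi(\theta)h_n(\theta,\varphi(\theta))$.

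Let $\chi\ge0$ be bounded and continuous. Let $\chi_n(\theta)$ be $1_\Theta(\theta)\tilde\pi(\theta)$ times the value of $\chi$ at the rescaled vector in the theorem. The function

$$
H_n(e)=\int\chi_n(\theta)\,h_n(\theta,\varphi(\theta)+e)\,d\theta
$$

is a continuous density of the measure $\mathbb E[\chi_n(M');\Upsilon(M)\in de]$. We need its value at zero.

Fix a small $\eta<|d|$. Let $\mathcal G$ be the event that the atom maximizing $t|x|^m$ has $t|x|^m>\eta n$ and $t\le\sqrt n$.

**Step 1: the complement of $\mathcal G$.** The set of $\xi$ with $\xi'\in\Theta$ and $|\Upsilon(\xi)|\le|d|/2$ is compact and excludes $\xi^0$. So there is $\eta_0>0$ such that, on this set and for large $n$,
$$|s(1,\xi)-n(1,\hat\xi_n)|\ge2\eta_0(n+s)\quad\text{for all }s>0.$$
By Lemma S1, the event $|Z^+|\le\eta_0n$ contributes less than any power of $1/n$ to (S2).

We have $|Z^+|\le C(T+\sum t_k|x_k|^m)$. On $\mathcal G^c$, either $T>\sqrt n$ or every $t_k|x_k|^m$ is at most $\eta n$. Apply Lemma S2 to the points $t_k|x_k|^m$, with exponent below $\min(\kappa/m,1)$. For any given $K$ it yields $\mathbb P(\mathcal G^c,|Z^+|>\eta_0n)=O(n^{-K})$, once $\eta$ is small enough.

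The integral in (S2) is at most $C\sqrt n(n+T)^m$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ therefore contributes $o(n^{-\kappa/m})$ to $H_n(e)$, uniformly for $|e|\le|d|/2$.

**Step 2: the event $\mathcal G$.** Apply the Mecke equation to the maximizing atom $(t,x)$. Adding this atom changes $M$ to

$$
M_{t,x}=(1-w)M+w(x,\dots,x^m),\qquad w=t/(t+T_n).
$$

The domain of integration is given by $t\le\sqrt n$ and $t|x|^m>\max(\eta n,\max_kt_k|x_k|^m)$. On it, $|x|\to\infty$ uniformly, and
$$\partial_x\Upsilon(M_{t,x})=\{1+o(1)\}\,m\,w\,x^{m-1}.$$
So $\Upsilon(M_{t,x})=e$ has at most one root $x$ of each sign in the domain. Change variables from $x$ to $e$. For almost every $e$, the contribution of $\mathcal G$ to $n^{\kappa/m}H_n(e)$ is

$$
\{1+o(1)\}\frac{c_0}{m}\int_0^{\sqrt n}\mathbb E\sum_{\text{roots }x}\chi_n(M'_{t,x})\,\frac{n^{\kappa/m}|x|^{-\kappa}}{w|x|^m}\ t^{-1}e^{-t}\,dt. \tag{S11}
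$$

Each summand is at most $Ct^{\kappa/m}(t+T_n)/n$, which gives uniform integrability. Since $H_n$ is continuous, we may choose $e_n\to0$ outside the exceptional null sets so that $H_n(e_n)-H_n(0)=o(n^{-\kappa/m})$.

Fix $t$. Then $nw\to t$ and $M\to\xi^0$ in probability. By Lemma S1(ii), $\sqrt n(M'-\hat\theta_n)$ converges in law to $N$. With $x=n^{1/m}X$, the function $\Upsilon(M_{t,x})$ converges to $tX^m-d$, locally uniformly in $X$. Because $\varphi$ is bounded, the rescaled roots are tight. They therefore converge to the real roots of $tX^m=d$, which lie in the domain because $\eta<|d|$.

At such a root, for $j<m$,

$$
(M_{t,x})_j-\hat\theta_{nj}=(M_j-\hat\theta_{nj})+n^{j/m-1}\{tX^j+o_P(1)\}.
$$

The fraction in (S11) tends to $t^{\kappa/m}|d|^{-1-\kappa/m}$. Consequently $n^{\kappa/m}H_n(0)$ converges to

$$
\frac{c_0\tilde\pi(\theta^0)}{m|d|^{1+\kappa/m}}\int_0^\infty\sum_{X:\,tX^m=d}\mathbb E\,\chi\Big(\big(1\{2j\le m\}N_j+1\{2j\ge m\}tX^j\big)_{j<m}\Big)\,t^{\kappa/m-1}e^{-t}\,dt .
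$$

Dividing by the same limit for $\chi=1$ proves the theorem. ∎
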